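# Optimal Function Approximation with Deep ReLU Networks: Sharp Constants and Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best uniform approximation of a univariate function by ReLU networks with $L\ge2$ hidden layers and $N$ neurons. For every non-affine $f\in C^L[a,b]$, convex or not, we prove that the minimal error is asymptotic to

$$\frac{(\sqrt{A_+}+\sqrt{A_-})^4}{16}\Big(\frac LN\Big)^{2L},\qquad A_\pm=\int_a^b\sqrt{\max(\pm f'',0)}\,dx .$$

We give a necessary and sufficient condition for networks to attain this error, and show that their limiting architecture and knot distribution are unique. Networks attaining it are constructed explicitly. We also show that no Hölder condition of order below $L$ suffices when $L\ge3$, and that $N^{-2L}$ is the exact order for sufficiently smooth non-affine functions of several variables.

## 1 Introduction

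A basic question about the expressive power of neural networks is how accurately a network of a given size can approximate a given function. Most known answers concern the worst function in a class and hold up to constant factors in width and depth. They do not say what the best network for a particular target looks like.

Liu and Liang [1] asked for the optimum itself. For a convex $f$ with $f''>0$ and a budget of $n$ linear pieces, their main theorem says that an approximation is optimal exactly when its segments are individually optimal and have equal errors, and that the optimum is unique. A deep network, however, has a budget of neurons. It may have far more pieces than parameters, and then it cannot place the pieces freely. For $N$ neurons in $L$ hidden layers, [1] locates the optimal error only between the orders $N^{-2L}$ and $N^{-2}$. Non-convex targets, several variables, and the use of dependence between segments are left there as future work.

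In this paper we solve the optimal approximation problem for the networks themselves, at every fixed depth $L\ge2$, as $N\to\infty$. Our contributions are the following.

1. We determine the optimal error, including its constant, for every non-affine $f\in C^L[a,b]$.
2. We extend the equal-error condition and the uniqueness statement of [1], in asymptotic form, to deep networks and non-convex targets.
3. We show that deep networks asymptotically match the best piecewise linear function with their maximal number of pieces if and only if $f$ is convex or concave. Otherwise they lose an explicit factor, which is at most 4.
4. We show that the smoothness order $L$ is needed, and obtain the exact order $N^{-2L}$ for smooth multivariate functions.

Section 1.1 reviews earlier work and Section 2 fixes notation. Section 3 contains the main theorem, the lower bound and the optimality conditions. Section 4 constructs the optimal networks and derives consequences. Section 5 gives examples and Section 6 concludes.

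### 1.1 Related work

For approximation with free knots, the equal-error principle goes back at least to Lawson [2], and the role of the density $\sqrt{|f''|}$ is classical [3, 4]. Optimality conditions for general targets are studied in [5, 6]. In network terms these results concern one hidden layer.

Lower bounds of order $N^{-2L}$ follow from counting linear pieces. They were proved by Yarotsky [7] and, in other norms, in [8, 9, 10]. For the univariate Hölder ball of order $s$, Liu, Wang, Wu and Zhang [11] proved the lower bound $(N\log N)^{-2\min(s,L)}$.

The order $N^{-2L}$ is attained by known methods in two cases. For quadratic functions one uses the sawtooth construction of [7] with wider layers. For $L=2$ one uses the representation theorem of Daubechies, DeVore, Foucart, Hanin and Petrova [12]. For general targets and depths, the upper bounds we know lose in the relation between depth and exponent. Lu, Shen, Yang and Zhang [13] use depth of order $s^2$ to exploit smoothness $s$. Nagler [14] obtains the optimal rate on Hölder balls, with depth specified up to a factor depending on $s$ and the dimension. For analytic functions, Lai, Sun and Wang [15] obtain rates $N^{-CL^\tau}$ with $\tau\le1$ and a constant $C$ depending on the class, against the lower bound $N^{-2L}$. We know of no earlier result that gives the exact exponent for general smooth targets when $L\ge3$, or the sharp constant for such targets when $L\ge2$.

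Our proofs use several known tools: the count of pieces in [16], compositions of sawtooth functions [17], the expansion of the square function [7, 13], local Taylor expansions [7, 13], and the two-layer theorem and carrying channels of [12]. We add two ingredients. One is a separate count of convex and concave knots, which produces the constant. The other is a use of positive homogeneity that multiplies by local Taylor coefficients exactly and without additional layers.

## 2 Preliminaries

Let $\sigma(z)=\max(z,0)$. A network with $L$ hidden layers computes

$$O_0=x,\qquad O_l=\sigma(W_lO_{l-1}+b_l)\in\mathbb R^{n_l}\quad(1\le l\le L),\qquad g=w^\top O_L+c .$$

The weights are unrestricted, and the width is $\max_l n_l$. (The depth in [1] is our $L+2$.) We write $n_+$ and $n_-$ for the numbers of positive and negative entries of $w$. Let $\mathcal N_{N,L}$ be the set of networks with $\sum_l n_l\le N$. With $\|\cdot\|$ the supremum norm on the domain of $f$, put

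$$E_{N,L}(f)=\inf_{g\in\mathcal N_{N,L}}\|f-g\|,\qquad P=(N/L)^L .$$

The depth $L$ is fixed throughout. A sequence $g_N\in\mathcal N_{N,L}$ is *asymptotically optimal* if $\|f-g_N\|/E_{N,L}(f)\to1$.

Piecewise linear functions are always continuous. A *knot* is an interior point where the slope changes. It is *convex* if the slope increases and *concave* otherwise.

A function is *available* after layer $l$ if it is an affine function of $O_l$. An available function $y$ can be carried forward with one neuron per layer, since $y=\sigma(y+C)-C$ on a compact domain for large $C$. Networks of equal depth can be run in parallel, and their widths add. A piecewise linear function on $[0,1]$ with knots among $\xi_1,\dots,\xi_{m-1}$ is an affine function of the $m$ neurons $\sigma(x-\xi_j)$, where $\xi_0=0$.

We also use the following result, which is [12, Theorem 3.1] with width $6r+2$.

**Two-layer theorem.** *For every integer $r\ge1$, each piecewise linear function on $[0,1]$ with fewer than $6r^2$ knots is computed by a network with two hidden layers and width $6r+2$.*

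## 3 Optimal Approximation of Univariate Smooth Functions

### 3.1 The optimal error and the conditions for attaining it

For a non-affine $f\in C^2[a,b]$, let $\Omega_\pm=\{x:\pm f''(x)>0\}$ and $d\mu=\sqrt{|f''|}\,dx$. Define

$$A_\pm=\mu(\Omega_\pm),\qquad A=A_++A_-,\qquad B=(\sqrt{A_+}+\sqrt{A_-})^2,$$

$$\lambda_\pm=\sqrt{A_\pm/B},\qquad \kappa=A/B=\lambda_+^2+\lambda_-^2 .$$

Then $\lambda_++\lambda_-=1$ and $\frac12\le\kappa\le1$. Moreover, $\kappa=1$ exactly when $f$ is convex or concave.

For a closed interval $I$, let $\Delta(I)$ be the least uniform error of an affine approximation to $f$ on $I$. A knot of a piecewise linear function $g$ is *active* if it is convex and lies in $\Omega_+$, or is concave and lies in $\Omega_-$. The active knots cut $[a,b]$ into closed intervals, which we call the *arcs* of $g$. An arc $I$ is *$\tau$-balanced* if

$$\Delta(I)\ge(1-\tau)\|f-g\| .$$

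When $f''>0$ and $g$ is convex, the arcs are the intervals of linearity of $g$. The optimality condition of [1] then says that there are $n$ arcs and that all are $0$-balanced.

**Theorem 1.** *Let $L\ge2$, and let $f\in C^L[a,b]$ be non-affine.*

*(a) Optimal error.*

$$\lim_{N\to\infty}\Big(\frac NL\Big)^{2L}E_{N,L}(f)=\frac{B^2}{16}. \tag{3.1}$$

*(b) Necessary and sufficient condition. Let $g_N\in\mathcal N_{N,L}$ have $T_N(\tau)$ arcs that are $\tau$-balanced. The sequence $g_N$ is asymptotically optimal if and only if*

$$\liminf_{N\to\infty}T_N(\tau)/P\ge\kappa\qquad\text{for every }\tau\in(0,1). \tag{3.2}$$

*In that case $g_N$ has $(\kappa+o(1))P$ arcs in total, so almost all arcs are balanced.*

*(c) Uniqueness. Every asymptotically optimal sequence satisfies $n_l/N\to1/L$ for all $l$, and $n_\pm/n_L\to\lambda_\pm$. The empirical distribution of its active knots converges weakly to $\mu/A$.*

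The upper bound in (a) is Theorem 3, which is proved independently in Section 4. The remaining assertions need three lemmas.

**Lemma 1** (a single arc). *For every closed interval $I\subset[a,b]$,*

$$\tfrac1{16}|I|^2\min_I|f''|\le\Delta(I)\le\tfrac1{16}|I|^2\max_I|f''| .$$

*If $f$ is convex and $g$ is concave on $I$, or the reverse, then $\Delta(I)\le\|f-g\|$.*

*Proof.* The two bounds are standard. The upper one follows by interpolating at the two Chebyshev nodes of $I$. For the lower one, take the second difference of $f$ at the endpoints and midpoint of $I$. Its modulus is at least $\frac14|I|^2\min_I|f''|$. It is also at most $4\Delta(I)$, because second differences annihilate affine functions.

Now let $f$ be convex, $g$ concave and $\varepsilon=\|f-g\|$. Let $\ell$ be the chord of $g$ over $I$. Then $\ell\le g\le f+\varepsilon$ on $I$. The convex function $f-\ell$ is at most $\varepsilon$ at both endpoints, and hence throughout $I$. Thus $|f-\ell|\le\varepsilon$ on $I$. The reverse case is symmetric. □

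**Lemma 2.** *Let $g_N$ be piecewise linear with $\varepsilon_N=\|f-g_N\|\to0$. For large $N$, the arcs of $g_N$ can be divided into regular and exceptional arcs so that:*

*(i) regular arcs satisfy $\Delta(I)\le\varepsilon_N$ and $\mu(I)=(4+o(1))\sqrt{\Delta(I)}$, uniformly in $I$;*

*(ii) the sum of $\mu(I)+\sqrt{\Delta(I)}$ over the exceptional arcs tends to $0$.*

*Consequently, if a closed interval $J$ has $k_N(J)$ active knots in its interior, then*

$$\mu(J)\le(4+o(1))\sqrt{\varepsilon_N}\,\big(k_N(J)+1\big)+o(1). \tag{3.3}$$

*Proof.* We have $\varepsilon_N>0$, since $f$ is $C^2$ and not affine. Let $\omega$ be the modulus of continuity of $f''$, and put $r=\varepsilon_N^{1/4}$ and $\delta=r+\sqrt{\omega(r)}$. Call an arc regular if it contains a point $x$ with $|f''(x)|\ge\delta$.

On an exceptional arc, both $\mu(I)$ and $4\sqrt{\Delta(I)}$ are at most $\sqrt\delta\,|I|$. Since $\delta\to0$, this gives (ii).

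Let $I$ be regular, with $x$ as above, and put $U=[x-r,x+r]\cap[a,b]$. For $y\in U$,

$$|f''(y)/f''(x)-1|\le\omega(r)/\delta\le\sqrt{\omega(r)}=o(1).$$

So for large $N$, $f''$ has one sign on $U$, say positive, and $f''\ge\delta/2$ there. The interior of $I\cap U$ contains no convex knot, so $g_N$ is concave on $I\cap U$. Lemma 1 gives

$$\delta|I\cap U|^2/32\le\Delta(I\cap U)\le\varepsilon_N=r^4 .$$

Hence $|I\cap U|^2\le32r^3<r^2$ for large $N$. As $I$ is an interval containing $x$, this forces $I\subset U$, and therefore $\Delta(I)\le\varepsilon_N$. Both $\mu(I)$ and $4\sqrt{\Delta(I)}$ lie between $|I|\min_I\sqrt{|f''|}$ and $|I|\max_I\sqrt{|f''|}$, whose ratio tends to $1$ uniformly. This proves (i).

Finally, $J$ is covered by $k_N(J)+1$ arcs, which gives (3.3). □

**Lemma 3** (counting knots by sign). *Let $Z$ be the set of knots of all neurons in layers $1,\dots,L-1$ of a network $g$. Then $|Z|+1\le\prod_{l<L}(n_l+1)$. In the interior of a closed interval $J$, the function $g$ has fewer than $(|Z\cap J|+1)(n_++1)$ convex knots and fewer than $(|Z\cap J|+1)(n_-+1)$ concave knots.*

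*Proof.* On an interval where all earlier neurons are affine, a neuron of layer $l$ is $\sigma$ of an affine function. It has at most one knot there, and that knot is convex. So layer $l$ multiplies the number of such intervals by at most $n_l+1$, which proves the first claim.

The set $Z$ cuts $J$ into at most $|Z\cap J|+1$ intervals. Inside each of them, a convex knot of $g$ must be the knot of a last-layer neuron with positive output weight, so there are at most $n_+$ such knots. Adding the points of $Z\cap J$ gives the bound. Concave knots are counted in the same way. □

***Proof of Theorem 1.*** Write $\varepsilon_N=\|f-g_N\|$ and $\nu=N/L$.

***Lower bound.*** Suppose that $g_N\in\mathcal N_{N,L}$ and that $4P\sqrt{\varepsilon_N}\to D<\infty$ along a subsequence. We must show $D\ge B$. Pass to a further subsequence along which

$$n_l/\nu\to w_l,\qquad n_\pm/\nu\to p_\pm,\qquad \nu^{-(L-1)}\sum_{z\in Z}\delta_z\to\zeta\quad\text{weakly}.$$

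This is possible because the total masses are bounded, by Lemma 3. The limits satisfy

$$\textstyle\sum_l w_l\le L,\qquad p_++p_-\le w_L,\qquad \zeta([a,b])\le w_1\cdots w_{L-1}.$$

For a closed interval $J$ we have $\limsup\nu^{-(L-1)}(|Z\cap J|+1)\le\zeta(J)$; here we use $L\ge2$. If $J\subset\Omega_\pm$, then (3.3) and Lemma 3 give

$$\mu(J)\le D\,p_\pm\,\zeta(J). \tag{3.4}$$

Every relatively open subset of $\Omega_\pm$ is a countable disjoint union of intervals, each an increasing union of closed intervals. So (3.4) holds for these sets, and by outer regularity for all Borel subsets of $\Omega_\pm$.

Put $\zeta_\pm=\zeta(\Omega_\pm)$, so that $A_\pm\le Dp_\pm\zeta_\pm$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities give

$$B\le D\big(\sqrt{p_+\zeta_+}+\sqrt{p_-\zeta_-}\big)^2\le D(p_++p_-)(\zeta_++\zeta_-)\le D\,w_1\cdots w_L\le D. \tag{3.5}$$

Together with Theorem 3, applied with width $\lfloor N/L\rfloor$, this proves (a). In particular, asymptotic optimality is equivalent to $4P\sqrt{\varepsilon_N}\to B$.

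***Uniqueness of the architecture.*** For an asymptotically optimal sequence we have $D=B>0$, so (3.5) holds with equality throughout. The last equality forces $w_l=1$ for all $l$. The one before it forces $p_++p_-=\zeta_++\zeta_-=1$, so $\zeta$ vanishes outside $\Omega_+\cup\Omega_-$. Equality in Cauchy–Schwarz gives $p_\pm=\zeta_\pm$, and the first equality gives $A_\pm=Bp_\pm^2$. Thus $p_\pm=\zeta_\pm=\lambda_\pm$.

The two measures in (3.4) now have the same total mass on $\Omega_\pm$. Hence $\zeta=\mu/(B\lambda_\pm)$ on $\Omega_\pm$ whenever this set is nonempty. In particular, $\zeta$ has no atoms. None of these limits depends on the subsequence, so they hold along the whole sequence.

***Necessity.*** Let an asymptotically optimal $g_N$ have $m_N$ arcs. Given $\theta>0$, choose finitely many disjoint closed intervals, each inside $\Omega_+$ or $\Omega_-$, with total $\zeta$-mass above $1-\theta$. By Lemma 3 they contain at most $(\lambda_+^2+\lambda_-^2+o(1))P$ active knots. The complementary intervals contain at most $(\theta+o(1))P$ knots of either sign. Since $\theta$ is arbitrary,

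$$m_N\le(\kappa+o(1))P. \tag{3.6}$$

Fix $\tau$, and write $T_N=T_N(\tau)$ and $c_\tau=1-\sqrt{1-\tau}>0$. An arc that is not balanced has $\sqrt{\Delta(I)}<(1-c_\tau)\sqrt{\varepsilon_N}$. Summing $\mu(I)$ over all arcs and using Lemma 2, we get

$$\kappa B=A\le(4+o(1))\sqrt{\varepsilon_N}\,\big(m_N-c_\tau(m_N-T_N)\big)+o(1).$$

Here $4\sqrt{\varepsilon_N}=(B+o(1))/P$. Comparison with (3.6) gives $m_N/P\to\kappa$ and $(m_N-T_N)/P\to0$. This proves (3.2) and the count of arcs.

***Sufficiency.*** Assume (3.2) and fix $\tau$. Some balanced arc has length at most $(b-a)/T_N\to0$, so $\varepsilon_N\to0$ by Lemma 1. Lemma 2 then gives

$$4T_N\sqrt{(1-\tau)\varepsilon_N}\le\sum_I4\sqrt{\Delta(I)}=A+o(1).$$

Hence $\limsup4P\sqrt{\varepsilon_N}\le B/\sqrt{1-\tau}$. Letting $\tau\to0$ and using (a) proves asymptotic optimality.

***Uniqueness of the knot distribution.*** For an asymptotically optimal sequence, (3.3) gives $\liminf k_N(J)/P\ge\mu(J)/B$ for both $J=[a,x]$ and $J=[x,b]$. The two lower bounds add up to $\kappa=\lim m_N/P$, so both are limits. Thus $k_N([a,x])/m_N\to\mu([a,x])/A$ for every $x\in(a,b)$. □

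**Remark.** Lemma 3 remains true if each neuron, and the output, may also read the input and all earlier layers. Theorem 1 therefore holds unchanged for networks with skip connections.

### 3.2 The smoothness needed for the optimal rate

The constant in (3.1) involves only $f''$, yet the higher derivatives cannot be dispensed with, even for convex targets.

**Theorem 2.** *For each $L\ge3$ there is a function $f$ on $[0,1]$ with $f''\ge1$ that belongs to $C^{L-1,\alpha}$ for every $\alpha<1$ and satisfies $\limsup_N N^{2L}E_{N,L}(f)=\infty$.*

*Proof.* We use the bump function argument of [7]. A ReLU architecture of fixed depth with $W$ parameters has pseudo-dimension $O(W\log W)$ [18]. So there is an integer $C=C(L)$ with the following property. If $N\ge2$ and $m\ge CN^2\log_2N$, then for any points $x_1,\dots,x_m$ there are signs $e_i$ such that no $g\in\mathcal N_{N,L}$ satisfies $e_i(g(x_i)-x_i^2)>0$ for all $i$.

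For $j\ge1$ let $N_j=2^{2^j}$. Cut $[2^{-j},2^{1-j}]$ into $CN_j^22^j$ cells of length $d_j=(CN_j^24^j)^{-1}$. Let $x_{ji}$ be their midpoints and $e_{ji}$ the corresponding signs for $N=N_j$. Take a smooth $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$, and set

$$f(x)=x^2+\gamma\sum_{j\ge1}jN_j^{-2L}\sum_ie_{ji}\,\chi\Big(\frac{x-x_{ji}}{d_j}\Big).$$

The Hölder norm of order $s$ of the $j$th term is $O(j4^{js}N_j^{-2(L-s)})$, which is summable for every $s<L$. This gives the stated smoothness. Since $L>2$, it also gives $f''\ge1$ for small $\gamma>0$. The choice of signs gives $E_{N_j,L}(f)\ge\gamma jN_j^{-2L}$. □

## 4 ReLU Network Architectures That Attain the Optimal Error

### 4.1 The architecture

**Theorem 3.** *Let $L\ge2$, and let $f\in C^L[a,b]$ be non-affine. As $m\to\infty$, there are networks with $L$ hidden layers and width at most $m$ whose error is at most $(B^2/16+o(1))m^{-2L}$.*

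The numbers $A_\pm$ are invariant under affine changes of variable, so we work on $[0,1]$. We split $f$ into a quadratic spline and a remainder with small second derivative. A main network, which receives almost all the neurons, approximates the spline with equal errors on all its quadratic pieces. A much narrower network of the same depth approximates the remainder.

**Lemma 4** (main network). *Let $J_i=[\frac{i-1}K,\frac iK]$ and $e_i\in\{+,-\}$ for $1\le i\le K$. Let $D>0$, and let $\alpha_i$, $\beta_\pm$ be positive rationals with $\sum_i\alpha_i=\beta_++\beta_-=1$. Suppose that $Q\in C^1[0,1]$ satisfies*

$$Q''=e_i\,(DK\alpha_i\beta_{e_i})^2\quad\text{in the interior of }J_i. \tag{4.1}$$

*If all $\alpha_in$ are even integers and $\beta_\pm n$ are integers, then some network with $L$ hidden layers and width at most $n+4K$ approximates $Q$ within $\varepsilon=D^2/(16n^{2L})$.*

*Proof.* ***The approximating function.*** Let $\psi(t)=t(1-t)$ on $[0,1]$, and let $\psi_m$ be its piecewise linear interpolant at the points $j/m$. Let $z_m$ be the piecewise linear function taking the values $0,1,0,1,\dots$ at these points. On the $j$th cell, $\psi-\psi_m=(t-\frac jm)(\frac{j+1}m-t)$. Therefore

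$$\psi=\psi_m+m^{-2}\,\psi\circ z_m . \tag{4.2}$$

Cut each $J_i$ into $\alpha_in$ equal cells, which gives $n$ cells in all. Let $Q_1$ be the piecewise linear interpolant of $Q$ on this grid. Let $t_1$ be piecewise linear with values $0,1,0,1,\dots$ at the grid points. By (4.1),

$$Q=Q_1-e_i\frac{D^2\beta_{e_i}^2}{2n^2}\,\psi(t_1)\quad\text{on }J_i .$$

Define

$$t_{l+1}=z_n(t_l),\qquad t=t_{L-1},\qquad u=\sum_{l=1}^{L-2}n^{-2(l-1)}\psi_n(t_l).$$

Iterating (4.2) gives $\psi(t_1)=u+n^{-2(L-2)}\psi(t)$. The functions $t$ and $u$ are nonnegative. They vanish at every point $i/K$, because the numbers $\alpha_in$ are even. Hence

$$G=Q_1-e_i\frac{D^2\beta_{e_i}^2}{2n^2}\Big(u+n^{-2(L-2)}\psi_{\beta_{e_i}n}(t)\Big)\quad\text{on }J_i \tag{4.3}$$

defines a continuous function. One more use of (4.2) gives

$$e_i(G-Q)=8\varepsilon\,\psi\big(z_{\beta_{e_i}n}(t)\big)\in[0,2\varepsilon]\quad\text{on }J_i .$$

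We now centre this error. Since $G-Q$ vanishes at the points $i/K$, there is $\rho\in(0,\frac1{2K})$ such that $|G-Q|\le\varepsilon$ within distance $\rho$ of them. Let $S$ vanish at these points, equal $e_i$ on the part of $J_i$ at distance at least $\rho$ from its endpoints, and be affine in between. Then $\|G-\varepsilon S-Q\|\le\varepsilon$.

***The network.*** Let $X_\pm$ be the union of the $J_i$ with $e_i=\pm$, and let $d_\pm(x)=\operatorname{dist}(x,X_\pm)$. If one of these sets is empty, omit everything associated with it.

The first layer has $n$ neurons for the grid, $2K$ for the other knots of $S$, and at most $K$ for the other knots of $d_\pm$. It makes $t_1$, $Q_1-\varepsilon S$ and $d_\pm$ available.

For $2\le l\le L-1$, layer $l$ contains the neurons $\sigma(t_{l-1}-j/n)$, $0\le j<n$. They make $t_l$ and $\psi_n(t_{l-1})$ available. Four more neurons carry $Q_1-\varepsilon S$, $d_+$, $d_-$ and the partial sum of $u$.

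Let $\Lambda$ be a common Lipschitz constant of $t$ and $u$. The last layer carries $Q_1-\varepsilon S$ and contains, for each sign, the neurons

$$\sigma(u-\Lambda d_\pm),\qquad\sigma\Big(t-\frac j{\beta_\pm n}-\Lambda d_\pm\Big),\quad0\le j<\beta_\pm n .$$

On $X_\pm$ the term $\Lambda d_\pm$ is zero. For $x\notin X_\pm$, a nearest point of $X_\pm$ has the form $i/K$, so $t(x),u(x)\le\Lambda d_\pm(x)$ and these neurons vanish. Since $\psi_m(0)=0$, the function $\psi_m(t)$ is a linear combination of the $\sigma(t-j/m)$ with no constant term. Thus $\mathbf 1_{X_\pm}u$ and $\mathbf 1_{X_\pm}\psi_{\beta_\pm n}(t)$ are available, and by (4.3) so is $G-\varepsilon S$. The last layer has at most $n+3$ neurons. □

**Lemma 5** (correction network). *For each $L\ge2$ there is a constant $C_L\ge1$ with the following property. Let $r\ge1$ be an integer and $h=r^{-2}$. Let $F\in C[0,1]$, and let $F_1$ be its piecewise linear interpolant at the points $jh$. Suppose that, for $0\le j<r^2$ and $t\in[0,1]$,*

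$$\Big|(F-F_1)\big((j+t)h\big)-\sum_{k=2}^Lc_{jk}(t^k-t)\Big|\le\rho,\qquad|c_{jk}|\le c. \tag{4.4}$$

*Then some network $g$ with $L$ hidden layers and width at most $C_Lr$ agrees with $F$ at $0$ and $1$ and satisfies*

$$\|F-g\|\le\rho+C_L\,c\,h^{L-2}. \tag{4.5}$$

*In particular, suppose that on each cell $[jh,(j+1)h]$ the function $F$ is $C^L$, with $|F^{(k)}|\le M_k$ and with $F^{(L)}$ of oscillation at most $\omega$. Then such a network exists with*

$$\|F-g\|\le C_L\,r^{-2L}\Big(\omega+\max_{2\le k\le L}h^{k-2}M_k\Big). \tag{4.6}$$

*Proof.* First, (4.5) implies (4.6). Expand $F$ to degree $L$ at the left endpoint of each cell, with remainder at most $\omega h^L/L!$, and subtract the linear interpolant. This gives (4.4) with $c_{jk}=F^{(k)}(jh+)h^k/k!$ and $\rho=2\omega h^L/L!\le\omega h^L$.

We prove (4.5) by induction on $L$. For $L=2$ take $g=F_1$, which the two-layer theorem provides.

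Let $L\ge3$. For each $2\le k\le L$ there is a network $\varphi_k$ with $L-2$ hidden layers and width $O(r)$ such that

$$\varphi_k(0)=\varphi_k(1)=0,\qquad\max_{0\le t\le1}|\varphi_k(t)-(t^k-t)|=O(h^{L-2}),$$

with constants depending only on $L$. For $L=3$, interpolate on $r$ equal cells. For $L\ge4$, apply (4.6) at depth $L-2$. It now suffices to compute

$$g\big((j+t)h\big)=F_1\big((j+t)h\big)+\sum_{k=2}^Lc_{jk}\,\varphi_k(t) \tag{4.7}$$

exactly, with $L$ hidden layers and width $O(r)$.

Give $\varphi_k$ a second input $v\ge0$ and carry it through the layers as $\sigma(v)$. Replace every bias $b$, including that of the output, by $bv$. Since $\sigma$ is positively homogeneous, the resulting network $\Phi_k$ satisfies

$$\Phi_k(vt,v)=v\,\varphi_k(t)\qquad(v\ge0,\ 0\le t\le1). \tag{4.8}$$

In particular, $\Phi_k(0,v)=\Phi_k(v,v)=0$ for all $v\ge0$.

Fix $k$, a sign $e$ and a parity. For each cell index $j$ of that parity put $\gamma_j=\max(ec_{jk},0)$. Define a piecewise linear path $x\mapsto(u(x),v(x))$ that takes the values

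$$(0,0),\quad(0,\gamma_j),\quad(\gamma_j,\gamma_j),\quad(0,0)$$

at $x=(j-\frac12)h,\ jh,\ (j+1)h,\ (j+\frac32)h$, is affine between these points, and is zero elsewhere. The intervals belonging to different $j$ have disjoint interiors, so the path is well defined.

On $[0,1]$, each of $u$ and $v$ has fewer than $2r^2$ knots. Both are therefore available after two layers of width $O(r)$, and $\Phi_k(u(x),v(x))$ is a network with $L$ hidden layers. By (4.8), it equals $\gamma_j\varphi_k(t)$ on each cell $j$ of the chosen parity. Everywhere else $u=0$ or $u=v$, so it vanishes.

Multiply this network by $e$, and sum over both signs, both parities and all $k$. Add $F_1$, computed in two layers and carried forward. The result is (4.7). □

***Proof of Theorem 3.*** Fix $\eta,\theta\in(0,1)$. For an integer $K$ put

$$y_i=f''(i/K),\qquad a_\pm=\frac1K\sum_{i=1}^K\sqrt{\max(\pm y_i,0)},\qquad D=(\sqrt{a_+}+\sqrt{a_-})^2 .$$

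The Riemann sums $a_\pm$ tend to $A_\pm$. Fix $K$ so large that $0<D<B+\eta$ and $\max_{J_i}|f''-y_i|<\eta$ for all $i$. Set

$$e_i=\operatorname{sign}y_i,\qquad\beta_\pm=\sqrt{a_\pm/D},\qquad\alpha_i=\frac{\sqrt{|y_i|}}{DK\beta_{e_i}},$$

with $e_i=+$ and $\alpha_i=0$ when $y_i=0$. Then $\sum_{e_i=\pm}\alpha_i=\beta_\pm$ and $\beta_++\beta_-=1$, and the right side of (4.1) equals $y_i$.

Replace $(\alpha_i)$ and $(\beta_\pm)$ by nearby vectors of positive rationals, each with sum $1$, and define $Q$ by (4.1). If the perturbation is small enough, $R=f-Q$ satisfies $|R''|\le\eta$ on each $J_i$.

Lemma 4 applies to $Q$ for all multiples $n$ of a fixed integer. Apply (4.6) to $R$ with $r=K\lceil\theta n/K\rceil$. Each cell lies in a single $J_i$, where $R$ is $C^L$. We may take $M_2=\eta$, the other $M_k$ do not depend on $n$, and $\omega\to0$ as $n\to\infty$. The sum of the two networks therefore has width at most $(1+C_L\theta+o(1))n$ and error at most

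$$\Big(\frac{(B+\eta)^2}{16}+C_L\,\eta\,\theta^{-2L}+o(1)\Big)n^{-2L}.$$

Given $m$, we can choose an admissible $n\sim m/(1+C_L\theta)$ for which the width is at most $m$. So the best error $\varepsilon(m)$ at width $m$ satisfies

$$\limsup_{m\to\infty}m^{2L}\varepsilon(m)\le(1+C_L\theta)^{2L}\Big(\frac{(B+\eta)^2}{16}+C_L\,\eta\,\theta^{-2L}\Big).$$

Let $\eta\to0$ and then $\theta\to0$. □

### 4.2 Further error bounds in terms of network size

Let $\Delta_n^*(f)$ be the least error of a piecewise linear function with at most $n$ pieces, which is the quantity studied in [1]. By the count in the proof of Lemma 3, a network in $\mathcal N_{N,L}$ has at most $(N/L+1)^L=(1+o(1))P$ pieces. The next result measures what is lost because the network cannot place them freely.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$\lim_{N\to\infty}\frac{E_{N,L}(f)}{\Delta^*_{\lfloor P\rfloor}(f)}=\kappa^{-2}\in[1,4].$$

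*The limit is $1$ if and only if $f$ is convex or concave.*

*Proof.* This follows from (3.1) and the classical formula $n^2\Delta_n^*(f)\to A^2/16$, which we verify for completeness. The lower bound is (3.3) with $J=[a,b]$.

For the upper bound, take $f=Q+R$ as in the preceding proof, and put $H=\sum_i\alpha_i\beta_{e_i}\le1$. Interpolate $Q$ on $\lceil\alpha_i\beta_{e_i}m\rceil$ equal cells in each $J_i$, and centre the error as in Lemma 4. Interpolate $R$ on $\lceil\theta m\rceil$ equal cells of $[0,1]$. The sum has at most $(H+\theta)m+O(1)$ pieces and error at most $(D^2/16+\eta/(8\theta^2))m^{-2}$. Since $DH=\int_0^1\sqrt{|Q''|}\le A+\sqrt\eta$ and $D<B+\eta$, letting $m\to\infty$, then $\eta\to0$, then $\theta\to0$ gives the formula. □

Lemma 5 also gives rates outside the setting of Theorem 1.

**Corollary 2.** *Let $L\ge2$.*

*(a) For every $s>0$, $E_{N,L}(f)=O(N^{-2\min(s,L)})$ uniformly over the unit Hölder ball of order $s$ on $[0,1]$.*

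*(b) Let $f\in C^s(\mathbb R^d)$ for an integer $s>L+d(2L+1)$, and suppose that $f$ is not affine on $[0,1]^d$. Then $E_{N,L}(f)=\Theta(N^{-2L})$ on $[0,1]^d$.*

Part (a) matches the lower bound of [11] up to its logarithmic factor, for every smoothness and every $L\ge2$.

*Proof.* (a) We may assume $s\le L$. Taylor expansion to degree $\lceil s\rceil-1$ gives (4.4) with $\rho=O(h^s)$ and $c=O(h^2)$. Apply (4.5) with $r$ proportional to $N$.

(b) The function $f$ is non-affine on some segment in the cube. Restricting networks to this segment and applying Theorem 1 gives the lower bound.

For the upper bound, multiply $f$ by a smooth cutoff equal to $1$ on the cube and expand in a Fourier series of period $2\pi$. On the cube this gives

$$f(x)=\sum_{k\in\mathbb Z^d}a_k\cos(k\cdot x+\phi_k),\qquad|a_k|=O(\langle k\rangle^{-s}),\quad\langle k\rangle=1+|k| .$$

The $k$th term has the form $F_k(t_k(x))$, where $t_k:[0,1]^d\to[0,1]$ is affine and $\|F_k\|_{C^L[0,1]}=O(\langle k\rangle^{L-s})$.

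Choose $\gamma>d$ with $s-L-2L\gamma>d$, and put $r_k=\lfloor n\langle k\rangle^{-\gamma}\rfloor$. If $r_k\ge1$, approximate $F_k$ by (4.6) with $r=r_k$. If $r_k=0$, discard the term. In both cases the error is $O(\langle k\rangle^{L-s+2L\gamma}n^{-2L})$. These errors sum to $O(n^{-2L})$, and the total width is $O(\sum_kr_k)=O(n)$. □

## 5 Examples

Table 1 evaluates the constants for the three targets tested in [1] and for one non-convex target. All entries come from the formulas above.

Table 1. Sharp constants, valid for every $L\ge2$

| Target | Interval | $\lim n^2\Delta_n^*$ | $\lim(N/L)^{2L}E_{N,L}$ | $\lambda_+$ |
|---|---|---|---|---|
| $e^x$ | $[0,1]$ | $(\sqrt e-1)^2/4$ | $(\sqrt e-1)^2/4$ | $1$ |
| $x^2$ | $[-1,1]$ | $1/2$ | $1/2$ | $1$ |
| $x^3$ | $[0,1]$ | $1/6$ | $1/6$ | $1$ |
| $x^3$ | $[-1,1]$ | $2/3$ | $8/3$ | $1/2$ |

For $n=10$ pieces, the first three rows predict errors $0.00105$, $0.00500$ and $0.00167$. The values computed in [1] are $0.00105$, $0.00500$ and $0.00169$.

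The last row shows the largest possible loss. A neuron of the last hidden layer creates new knots of only one sign, so half of that layer is of no use on each side of the inflection point. This halves the number of active knots and multiplies the error by 4.

## 6 Conclusion

For every fixed depth $L\ge2$ and every non-affine $f\in C^L[a,b]$, we have found the optimal error of ReLU networks to within a factor $1+o(1)$. We have characterized the networks that attain it, identified their limiting architecture and knot distribution, and constructed such networks.

Our results are asymptotic in $N$, whereas the theorem of [1] is exact for each number of pieces. An exact description of the best deep network at finite $N$ is not obtained here. Other open questions are the sharp constant in several variables, the least smoothness needed in Corollary 2(b), and the effect of bounding the weights or letting the depth grow with $N$.
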